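# One Inequality Can Explain the Phase Transition in Knowledge Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models (LLMs) learn many of their facts from small datasets diluted by web text. Gu, Lyu, Li and Zhang (2025) proved that an optimal learner of bounded capacity undergoes a phase transition on such a mixture: it learns none of the facts below one capacity and all of them above another. In this paper, we give a short, self-contained proof of their theorem. We describe a learner by one number, the loss it saves on the facts, and obtain both sides of the transition from a single inequality. The argument (1) covers the two endpoints without separate treatment, (2) does not need optimal learners to exist on the individual domains, and (3) gives the exact learning curve inside the transition whenever the critical capacity is unique.

## 1 Introduction

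The corpora used to pre-train LLMs combine abundant web text with small datasets that are rich in facts. A model trained on facts alone stores an amount of knowledge that grows linearly with its size (Allen-Zhu and Li, 2024). Gu et al. (2025) found that mixing changes this picture: small models memorize almost none of the facts, while models beyond a critical size memorize most of them. Their main result, Theorem 4.3, establishes this transition for a learner that minimizes its loss under a bound on mutual information.

Their explanation is that facts and web text compete for capacity, which goes wherever it lowers the loss most. Their proof, the only one we know, takes several stages. It computes the entire loss curve of the factual domain, proves a threshold lemma for each side of the transition, and converts conditions on one-sided derivatives into conditions on model size. We therefore ask: *Can the whole transition be read off from one inequality?*

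In this paper, we show that it can. The original proof tracks the information that a model holds about the facts. We track its *gain* $b$, the loss that it saves over guessing, measured in bits. This leads to two findings (Section 2).

**Finding 1: Both Phases Follow from One Inequality.** Let $t$ be the value of one bit spent on facts, and let $\lambda$ be the marginal value of web capacity at any level $s$. Reserve $s$ bits for the web, and let $c$ be the amount of factual information that fits in the remainder. Every optimal learner satisfies
$$(\lambda-t)(b-c)\le 0 .$$
The two signs of $\lambda-t$ give the two halves of the theorem.

**Finding 2: The Transition Is a Linear Ramp.** The same inequality applies between the two phases. When the critical capacity is unique, each bit beyond it goes to the facts until all of them are learned.

**Takeaways.**

1. Measuring the allocation by loss makes the theorem a statement about the very number being optimized. No conversion from information back to loss is needed.
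2. One construction of a competing learner serves both phases and every capacity between them.

Appendix C contains the complete proof. Appendix B credits its ingredients.

## 2 Theoretical Analysis

In this section, we recall the model of Gu et al. (2025) and state their theorem together with its refinement.

### 2.1 High-Level Intuition

Let $F(m)$ be the best web loss at capacity $m$. A learner of capacity $M$ that gains $b$ bits on the facts has at most $M-b$ bits left for the web. Conversely, every such split can be realized. The gain of an optimal learner therefore minimizes $F(M-u)-tu$ over an interval of values $u$.

If we replace $t$ by $\lambda=-F'(s)$, a minimizer is explicit: it is the point of the interval nearest to $M-s$. Making facts more valuable can only increase the amount learned. Comparing $t$ with $\lambda$ thus tells us on which side of this point $b$ lies.

### 2.2 Problem Formulation

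**Data Distribution and Learning Algorithm.** Contexts $x$ and tokens $y$ range over countable sets, and logarithms have base 2. A latent variable $\theta\sim\mathcal P$ determines a distribution $\mathcal D_\theta$ of pairs $(x,y)$. A predictor $h$ assigns a distribution $h(\cdot\mid x)$ to each context. As in the proofs of Gu et al., a learner $\mathcal A$ is a randomized map from data distributions to predictors. Its *loss* is $\mathbb E[-\log h(y\mid x)]$, where $\theta\sim\mathcal P$, $h\sim\mathcal A(\mathcal D_\theta)$, and $(x,y)$ is a fresh sample from $\mathcal D_\theta$. Its *capacity* is $I(h;\mathcal D_\theta)$.

**Definition 2.1** (Optimal Bounded-Capacity Learner). Let $F_{\mathcal P}(M)$ be the infimum of the loss over learners of capacity at most $M$. Any such learner attaining the infimum is an *optimal $M$-bounded-capacity learner*.

**The Factual Domain.** The latent variable is a list $Y=(y_1,\dots,y_K)\sim\mathcal P_1$ of independent tokens, with total entropy $H_{\rm tot}=H(Y)=\sum_iH(y_i)$. Under $\mathcal D^{(1)}_Y$, the law of the context does not depend on $Y$. It has support $\mathcal X_1$ and gives mass $p$ to each of $K$ disjoint sets $X_1,\dots,X_K$. A context in $X_i$ is always followed by $y_i$.

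On all other contexts, the next-token distribution does not depend on $Y$. Let $C$ be the sum of the entropies of these distributions, weighted by the probabilities of their contexts. We take $p>0$, since a domain with $p=0$ can equally be described with $K=0$.

**The Web Domain.** The second domain is an arbitrary random distribution $W=\mathcal D^{(2)}_{\theta_2}$, with $\theta_2\sim\mathcal P_2$. We abbreviate $F:=F_{\mathcal P_2}$. This function is non-increasing by definition and convex by Lemma C.1.

**The Mixture.** For $r\in(0,1)$, the learner is trained on $\mathcal D=r\mathcal D^{(1)}_Y+(1-r)W$. The mixture is *orthogonal*, which means that:

1. $Y$ and $W$ are independent;
2. for all values of $Y$ and $W$, the two domains have the same next-token distribution on every context that both can produce.

We write $\bar{\mathcal L}_1$ and $\bar{\mathcal L}_2$ for the expected losses on the two domains. The quantities $C$, $H_{\rm tot}$ and $F(M)$ are taken to be finite, which is automatic for a finite vocabulary.

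### 2.3 Warmup: Measuring Knowledge by Loss

Define the *gain* $b$ of a random predictor by
$$\bar{\mathcal L}_1=C+p\,(H_{\rm tot}-b). \tag{1}$$
Two predictors set the scale. The *guess* $\mathbb E_Y[\mathcal D^{(1)}_Y(\cdot\mid x)]$ has gain $0$, and the *truth* $\mathcal D^{(1)}_Y(\cdot\mid x)$ has gain $H_{\rm tot}$. Each bit of gain costs a bit of information, even when the web is already known.

**Lemma 2.2.** For every random predictor $h$ and every random variable $W$ independent of $Y$,
$$b\le I(h;Y\mid W)\le H_{\rm tot}.$$

Taking $W$ constant shows that the guess is optimal at capacity zero and that the truth is optimal at unlimited capacity. Hence
$$F_{\mathcal P_1}(0)=C+pH_{\rm tot},\qquad F_{\mathcal P_1}(\infty)=C. \tag{2}$$

### 2.4 One Inequality Gives the Phase Transition

Set $t:=\frac{r}{1-r}\,p$. The thresholds of Gu et al. are
$$M_0^-:=\sup\{s\ge0:-F'(s)>t\},\qquad M_0^+:=\inf\{s\ge0:-F'(s)<t\}.$$
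Here $s$ ranges over the points where $F'$ exists, $\sup\emptyset=0$ and $\inf\emptyset=\infty$. Let $\operatorname{clip}(u):=\min\{\max\{u,0\},H_{\rm tot}\}$.

**Theorem 2.3** (Phase Transition in Model Size). Let $M\ge0$, and let $\mathcal A$ be any optimal $M$-bounded-capacity learner on the mixture. Its gain satisfies
$$\operatorname{clip}(M-M_0^+)\le b\le\operatorname{clip}(M-M_0^-). \tag{3}$$
In particular,

1. if $M\le M_0^-$, then $\bar{\mathcal L}_1(\mathcal A)=F_{\mathcal P_1}(0)$;
2. if $M\ge M_0^++H_{\rm tot}$, then $\bar{\mathcal L}_1(\mathcal A)=F_{\mathcal P_1}(\infty)$.

Items 1 and 2 are Theorem 4.3 of Gu et al. (2025). Our proof gives (3) with no additional work.

**Key Example: Power-Law Web Loss.** Let $A,\alpha>0$, and suppose that $F(m)=C_2+Am^{-\alpha}$ in a neighborhood of $M_0:=(A\alpha/t)^{1/(\alpha+1)}$. Convexity gives $M_0^-=M_0^+=M_0$, so (3) determines the loss exactly:
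$$\bar{\mathcal L}_1(\mathcal A)=C+p\,\big(H_{\rm tot}-\operatorname{clip}(M-M_0)\big).$$
When $H_{\rm tot}>0$, the learner therefore improves on guessing exactly when $\frac{rp}{1-r}>A\alpha M^{-(\alpha+1)}$. This is the power law that Gu et al. derive for the threshold frequency.

## 3 Discussions and Future Directions

**Comparison with the original proof.** The table shows which parts of Appendix F of Gu et al. (2025) are retained and which become unnecessary.

| Original proof | This proof |
|---|---|
| Convexity by time sharing (Lemma F.1) | Retained |
| Full loss curve of the factual domain (Theorem F.3) | An entropy bound and the same time-sharing lemma |
| Information in the restrictions of $h$ to the two supports | One use of the chain rule |
| Two threshold lemmas with three competing learners (Lemmas F.6 and F.7) | One construction and one inequality |
| A second optimality argument to convert information into loss (in Lemma F.7) | Not needed, by (1) |
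| Passage from one-sided derivatives to thresholds (Theorems F.8 and F.9) | The definitions of $M_0^\pm$ apply directly |

**Endpoints and attainment.** The original threshold lemmas assume strict inequalities between derivatives. For smooth $F$, these become equalities at the endpoints of the theorem, so the endpoints require a further argument. Their proofs also select optimal learners on each domain, although the infima are not shown to be attained. Neither issue arises here.

**Extensions to overlapping domains.** Real web text repeats some of the facts found in curated data, so one stored bit can help on both domains. Orthogonality excludes this, and we leave that case to future work.

## A Limitations

Like the original theorem, Theorem 2.3 concerns optimal learners with unrestricted access to the data, and facts of equal frequency. It does not assert that gradient-based training finds such a learner.

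## B Related Works

**Capacity Allocation under Data Mixing.** The closest work is Gu et al. (2025). The model, the theorem and the knapsack interpretation are theirs. Their proofs also randomize between guessing and memorizing, and join predictors across domains, and we reuse both devices. Li et al. (2026) and Dai and Zheng (2026) derive mixture scaling laws from related allocation problems. In contrast, this paper returns to the information-theoretic theorem. Our contribution is to use the gain as the allocation variable and to replace the threshold analysis by the comparison that yields (3).

**Knowledge Capacity and Logarithmic Loss.** Allen-Zhu and Li (2024) and Nichani et al. (2025) bound the number of bits needed to reach a given cross-entropy on random facts. Lemma 2.2 is a conditional form of the standard entropy bound for logarithmic loss (Courtade and Weissman, 2014), which also underlies the warmup theorem of Gu et al. Xu et al. (2026) use the same chain-rule split as our Step 1 to separate rules from facts in a study of hallucination.

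**Rate-Distortion Theory and Comparative Statics.** Time sharing is classical, as is the allocation of rate among independent sources by comparing slopes (Shannon, 1959; Cover and Thomas, 2006). Step 3 adds two optimality inequalities taken at different prices. This device comes from comparative statics in economics (Samuelson, 1947).

## C Proofs of Theoretical Results

We use four textbook facts (Cover and Thomas, 2006):

- **Gibbs' inequality:** $\mathbb E_{y\sim P}[-\log Q(y)]\ge H(P)$, with equality for $Q=P$.
- **Subadditivity:** $H(Y\mid Z)\le\sum_iH(y_i\mid Z)$.
- **The chain rule:** $I(U;V,Z)=I(U;Z)+I(U;V\mid Z)$.
- **Data processing:** $I(f(U);V)\le I(U;V)$.

### C.1 Time Sharing and Convexity

**Lemma C.1.** Run one learner with probability $q$ and another with probability $1-q$. Each expected loss is the corresponding weighted average, and the capacity is at most the weighted average. Consequently, $F$ is convex.

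*Proof.* The losses average by linearity. The coin $S$ is independent of the data distribution $\mathcal D$, so $I(h;\mathcal D)\le I(h,S;\mathcal D)=I(h;\mathcal D\mid S)$, which is the average capacity. Apply this to web learners of capacities at most $m_1$ and $m_0$. Taking infima gives $F(qm_1+(1-q)m_0)\le qF(m_1)+(1-q)F(m_0)$. ∎

### C.2 Proof for the Warmup Case

*Proof of Lemma 2.2.* Apply Gibbs' inequality conditionally on $(h,W)$. Each context in $X_i$ has expected loss at least $H(y_i\mid h,W)$, and the remaining contexts contribute at least $C$ in total. By (1) and subadditivity,
$$H_{\rm tot}-b\ \ge\ \sum_iH(y_i\mid h,W)\ \ge\ H(Y\mid h,W)\ =\ H_{\rm tot}-I(h;Y\mid W)\ \ge\ 0,$$
where the equality uses $H(Y\mid W)=H_{\rm tot}$. ∎

### C.3 Proof for the Data Mixing Case

*Proof of Theorem 2.3.* By orthogonality, $\mathcal D(\cdot\mid x)$ is the point mass at $y_i$ for $x\in X_i\cap\mathcal X_1$. So $\mathcal D$ determines $Y$, and then $W$ by subtraction. We may therefore identify $\mathcal D$ with $(Y,W)$.

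By (1), the mixture loss is $r(C+pH_{\rm tot})+(1-r)(\bar{\mathcal L}_2-tb)$. Thus $\mathcal A$ minimizes $\bar{\mathcal L}_2-tb$ among learners of capacity at most $M$. Let $J:=[0,\min\{M,H_{\rm tot}\}]$.

**Step 1: Gain takes capacity from the web.** Let $h$ be the output of $\mathcal A$, let $b$ be its gain, and put $b_+:=\max\{b,0\}$. Lemma 2.2 and the chain rule give $b_+\le H_{\rm tot}$ and
$$I(h;W)+b_+\le I(h;W)+I(h;Y\mid W)=I(h;Y,W)\le M.$$
A learner given only $W$ can draw its own $Y$ and run $\mathcal A$. It has capacity $I(h;W)$ and loss $\bar{\mathcal L}_2(\mathcal A)$. Hence $b_+\in J$ and $\bar{\mathcal L}_2(\mathcal A)\ge F(M-b_+)$.

**Step 2: Every split is available.** Fix $c\in J$, and let $g$ be the output on $W$ of any web learner of capacity at most $M-c$. Overwrite $g$ on $\mathcal X_1$ by either the guess or the truth. Neither change increases the web loss. Indeed, on any context of $\mathcal X_1$ that $W$ can produce, both replacements equal $W(\cdot\mid x)$ by orthogonality, and this prediction is optimal by Gibbs' inequality.

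The first predictor has gain $0$ and is a function of $g$, so its capacity is at most $I(g;Y,W)=I(g;W)\le M-c$. The second has gain $H_{\rm tot}$ and is a function of $(g,Y)$, so its capacity is at most $M-c+H_{\rm tot}$. Use the second with probability $q$, where $qH_{\rm tot}=c$, and the first otherwise. By Lemma C.1, this learner has gain $c$ and capacity at most $M$.

Compare it with $\mathcal A$, use Step 1, and take the infimum over the web learner:
$$F(M-b_+)-tb\le F(M-c)-tc\qquad\text{for all }c\in J. \tag{4}$$
The choice $c=0$ rules out $b<0$. Hence $b=b_+\in J$, and the same choice shows that $F(M-b)$ is finite.

**Step 3: Compare two prices.** Let $s\ge0$ be any point where $\lambda:=-F'(s)$ exists. The convex function $u\mapsto F(M-u)-\lambda u$ has derivative zero at $M-s$. Its minimum over $J$ is therefore attained at the point of $J$ nearest to $M-s$, which is $c:=\operatorname{clip}(M-s)$. In particular,
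$$F(M-c)-\lambda c\le F(M-b)-\lambda b.$$
Adding this to (4) cancels $F$ and leaves
$$\boxed{(\lambda-t)\,\big(b-\operatorname{clip}(M-s)\big)\le0.}$$

Thus $b\le\operatorname{clip}(M-s)$ whenever $-F'(s)>t$, and $b\ge\operatorname{clip}(M-s)$ whenever $-F'(s)<t$. Let $s$ approach $M_0^-$ within the first set and $M_0^+$ within the second. Since $\operatorname{clip}$ is continuous, we obtain (3). If either set is empty, the corresponding bound already follows from $b\in J$.

Finally, (3) gives $b=0$ when $M\le M_0^-$, and $b=H_{\rm tot}$ when $M\ge M_0^++H_{\rm tot}$. By (1) and (2), these are items 1 and 2. ∎
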